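# ON THE CONVERGENCE OF EMPIRIC DISTRIBUTIONS OVER SETS MONOTONE IN FEW DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Let $\mu$ be an absolutely continuous probability measure on Euclidean space $E_k$, and let $\mu_n$ be the empiric distribution of $n$ independent observations. Blum showed that $\mu_n\to\mu$ uniformly over the sets which are monotone in all $k$ coordinate directions. We enlarge this class by requiring monotonicity only along $r$ given vector fields pointing into the negative orthant.

For $C^2$ fields, we prove that uniform convergence holds if and only if $\mu$ gives no mass to the union of the lower-dimensional submanifolds tangent to all the fields. Two suitable fields are thus enough in every dimension.

For $k\ge3$, $2\le r\le k$, and any fields of Hölder smoothness $s$, the uniform error is at least of order $n^{-1/Q}$. Here $Q=\sum_{i\le k}\min(w_i,s+1)$, and $w_1\le w_2\le\cdots$ are the degrees in a basis of the free Lie algebra on $r$ generators. We construct fields which show that this exponent is best possible for bounded densities of compact support.

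## 2. Introduction

Let $X_1,X_2,\dots$ be independent with distribution $\mu$, and let $L$ denote Lebesgue measure. Let $\mathfrak A_1$ be the class of Borel sets which contain, with any point, all points that are strictly smaller in every coordinate. Blum [3] proved that for $\mu\ll L$ the convergence of $\mu_n$ is almost surely uniform over $\mathfrak A_1$ and its reflections.

The hypothesis on $\mu$ cannot be dropped, as the uniform distribution on a decreasing segment in the plane shows. Its weakening was studied by DeHardt [5], Steele [12] and Wright [15], and a necessary and sufficient condition is known. For the uniform distribution on a cube and $k\ge3$, the error has order $n^{-1/k}$; see Dudley [6].

Here we keep the hypothesis $\mu\ll L$ throughout, and ask how much of the monotonicity can be given up. Blum's covering argument counts boundary squares along diagonals only, which suggests that $k$ directions may be more than is needed.

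Call a system $V=(V_1,\dots,V_r)$ of continuous vector fields on $E_k$ *descending* if the fields never vanish and all their components are $\le0$. Call it *strictly descending* if all components are negative. Let $\mathfrak M(V)$ be the class of Borel sets $A$ such that an integral curve of any $V_i$ which starts in $A$ remains in $A$. Put

$$D_n=\sup_{A\in\mathfrak M(V)}|\mu_n(A)-\mu(A)|.$$

The fields $-e_1,\dots,-e_k$ give the usual lower layers. Every strictly descending system has $\mathfrak M(V)\supset\mathfrak A_1$.

A *leaf* is an embedded $C^1$ submanifold of dimension less than $k$, however small, to which all the $V_i$ are tangent. Let $Z$ be the union of the leaves.

**THEOREM 1.** *Let $V$ be descending and of class $C^2$. Then $Z$ is a Borel set. If $\mu(Z)=0$, then $D_n\to0$ almost surely. If $\mu(Z)>0$, then $\liminf D_n>0$ almost surely.*

For $k\ge2$, one such field is therefore never enough, and neither are $k-1$ constant fields. On the other hand, by Chow's theorem no leaf passes through a point at which $C^\infty$ fields and their iterated Lie brackets span $E_k$. Write $\tau(x)=x_1+\dots+x_k$, and take

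$$V_1=-(1,\dots,1),\qquad V_2=-(e^{\tau},e^{2\tau},\dots,e^{k\tau}).$$

The brackets $(\operatorname{ad}V_1)^jV_2$, $0\le j<k$, are independent by Vandermonde's determinant. So Blum's conclusion holds for all sets monotone along these two fields.

For analytic fields, Nagano's theorem [9] shows that $\mu(Z)=0$ exactly when the brackets span at some point. For $C^\infty$ fields they need not span almost everywhere. Take $-e_1$ and $-e_2-f(x_1)e_3$ in $E_3$, where $f>0$ and $f'\ge0$ vanishes exactly on a Cantor set of positive measure. The brackets fail to span over that set, yet $Z$ is empty.

We turn to the rate. Say that $V$ has *smoothness* $s=m+\beta$, with $m$ an integer and $0<\beta\le1$, if its derivatives of order $m$ are locally Hölder continuous with exponent $\beta$. Smoothness $\infty$ means $C^\infty$. For $r\ge2$, let $w_1\le w_2\le\cdots$ be the degrees of the elements of a homogeneous basis of the free Lie algebra on $r$ generators. For $r=2$ they are $1,1,2,3,3,4,4,4,5,\dots$. Define

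$$Q=Q(k,r,s)=\sum_{i=1}^k\min(w_i,\,s+1).$$

**THEOREM 2.** *Let $k\ge3$, $2\le r\le k$ and $0<s\le\infty$. For every descending system of $r$ fields of smoothness $s$, and every $\mu\ll L$,*

$$\liminf_{n\to\infty}n^{1/Q}D_n>0\quad\text{almost surely}.$$

*If $s$ is an integer and $s+1<w_k$, then $n^{1/Q}D_n\to\infty$ almost surely.*

Call a $C^\infty$ system *regular* if its brackets of length at most $j$ span a space whose dimension $d_j$ is the same at every point, and $d_j=k$ for large $j$. Put $d_0=0$ and $Q(V)=\sum_j j(d_j-d_{j-1})$.

**THEOREM 3.** *Let $k\ge3$, let $V$ be descending and regular, and let $\mu$ have a bounded density of compact support. Then almost surely*

$$0<\liminf n^{1/Q(V)}D_n\le\limsup n^{1/Q(V)}D_n<\infty .$$

**THEOREM 4.** *Let $k,r,s$ be as in Theorem 2, and suppose that $s$ is not an integer or that $s+1\ge w_k$. Then there is a strictly descending system of $r$ fields of smoothness $s$ such that $D_n\to0$ almost surely for every $\mu\ll L$, and $D_n=O(n^{-1/Q})$ almost surely for every bounded density of compact support.*

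For the remaining integers $s$, Theorem 4 applies with a slightly larger smoothness. The exponent $1/Q$ can then be approached, although by Theorem 2 the rate $n^{-1/Q}$ is not attained.

With two $C^\infty$ directions the best rates in dimensions $3,4,5$ are $n^{-1/4}$, $n^{-1/7}$, $n^{-1/10}$, and Witt's formula gives $Q\sim k\log_2k$. Rough fields can do better. For $r=2$ and $s\le1$ we have $Q=k+(k-2)s$, so two Hölder directions come as close as we please to the exponent for all $k$ coordinate directions.

Several of our tools are borrowed. Maximizing the rank of a composition of flows is the device of Sussmann [14] and Krener [7]. The passage from thin boundaries to uniform convergence follows [3] and Billingsley and Topsøe [2]. Theorem 3 uses the scaling maps of Nagel, Stein and Wainger [10].

The closest geometric work known to us is that of Bellettini and Le Donne [1], who prove cone and density properties for sets in Carnot groups which are monotone along a half-space of left-invariant fields. The exponent $1+s$, for $s<1$, occurs in Simić's distance estimate [11] for Hölder hyperplane fields. The main new steps are Lemma 3, which needs no bracket condition, and the construction of Section 6.

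## 3. Proof of Theorem 1

The letters $c,C$ denote positive constants which may change from line to line.

A *path* is a finite concatenation of integral curves of the fields $\pm V_i$. Its *duration* is the total time used, and it is *forward* if only plus signs occur. Write $x\to y$ if a forward path, possibly trivial, leads from $x$ to $y$. Let $\rho(x,y)$ be the infimum of the durations of paths from $x$ to $y$, and put $B(x,\epsilon)=\{y:\rho(x,y)<\epsilon\}$. By the Arzelà–Ascoli theorem, the relations $x\to y$ and $\rho(x,y)<\epsilon$ are $\sigma$-compact.

For a descending system, a forward path between two points $x,y$ of a closed coordinate cube $K$ stays in $K$. Hence

$$\text{its duration is at most } C_K\,(\tau(x)-\tau(y)).\tag{3.1}$$

An *antichain* is a set containing no two distinct points with $x\to y$.

**LEMMA 1.** *For any descending system, $D_n$ is measurable and $D_n-ED_n=O(\sqrt{\log n/n})$ almost surely. If $W$ of the first $n$ observations form an antichain, then $D_n\ge W/2n$.*

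**PROOF.** For $I\subset\{1,\dots,n\}$ let $A_I=\{y:X_i\to y\text{ for some }i\in I\}$. Then

$$\sup_A(\mu_n-\mu)(A)=\max_I\,\bigl(|I|/n-\mu(A_I)\bigr),$$

which is measurable. For the other sign, pass to complements and to $-V$. Changing one observation changes $D_n$ by at most $1/n$, so $P\{|D_n-ED_n|>t\}\le2e^{-2nt^2}$ by [8]. The Borel–Cantelli lemma gives the second assertion.

If $\{X_i:i\in I\}$ is an antichain, deleting it from $A_I$ leaves a set of $\mathfrak M(V)$. This lowers $\mu_n$ by at least $|I|/n$ and does not change $\mu$. ∎

For the rest of this section the fields are $C^2$. A *word* is a finite sequence of letters from $\{1,\dots,r\}$, each with a real time $t_j$. We identify it with the corresponding composition $g=g_t$ of flows, which is $C^2$ in $(t,x)$ where it is defined. Its duration is $\sum|t_j|$, and it is forward if all $t_j\ge0$.

The *rank* of the word at $x$ is the rank of $\partial_tg_t(x)$. The rank is lower semicontinuous in $(t,x)$, and it does not decrease when letters are appended. Let $g^+$ be $g$ followed by the letters $1,\dots,r$ with times zero.

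**LEMMA 2.** *Let $1\le d<k$. If $g_{t_0}$ has rank at least $d$ at $x$, and $g_t^+$ has rank at most $d$ at $x$ for all $t$ near $t_0$, then $g_{t_0}(x)\in Z$.*

**PROOF.** When $d$ suitable times vary slightly, $g_t(x)$ describes an embedded $d$-manifold. The additional columns in the derivative of $g_t^+$ are the vectors $V_i(g_t(x))$. By the bound on the rank they are tangent to this manifold. ∎

We deduce that

$$Z=\{x:\ L(B(x,\epsilon))=0\text{ for some }\epsilon>0\},\tag{3.2}$$

which is a Borel set. If $x$ lies on a leaf, all short paths from $x$ stay on the leaf, by uniqueness of integral curves. Conversely, suppose that $B(x,\epsilon)$ is null. The largest rank $d$ at $x$ of a word of duration less than $\epsilon$ is then less than $k$. After decreasing $\epsilon$, we may assume that this largest rank is attained in duration less than $\epsilon/2$. Apply Lemma 2 to such a word followed by its inverse.

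**LEMMA 3.** *Let $F$ be a Borel set disjoint from $Z$, with $L(F)>0$. Then some word $g$ with positive times has rank $k$ at a point $x\in F$ with $g(x)\in F$.*

**PROOF.** Let $H\subset F$ be a Borel set of positive measure, and let $\epsilon>0$. Define $d(H,\epsilon)$ as the largest $d$ such that

$$\{x\in H:\ g(x)\in H,\ g\text{ has rank at least }d\text{ at }x\}\tag{3.3}$$

has positive measure for some forward word $g$ of duration less than $\epsilon$. Clearly $d(H,\epsilon)\ge1$. The times may be taken positive. Indeed, on a compact subset $K$ of (3.3) the bound on the rank survives a small change of $t$, and $L(K\cap g_t^{-1}H)$ is continuous in $t$.

Choose $H$ and $\epsilon$ so that $d=d(H,\epsilon)$ is as small as possible. It suffices to derive a contradiction from $d<k$. Since local diffeomorphisms preserve density points, and the rank is lower semicontinuous, we have:

(∗) A forward word of duration less than $\epsilon$ which takes a density point $x$ of $H$ to a density point of $H$ has rank at most $d$ at $x$.

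By minimality, $d(H',\epsilon/2)=d$ for every $H'\subset H$ of positive measure. Choose a word $g$ with positive times which realizes $d(H,\epsilon/2)$. Let $H'$ be the image of (3.3) under $g$, and choose $h$ in the same way for $H'$. We can then find $y\in H$ such that $x=g^{-1}(y)$ and $z=h(y)$ are density points of $H$, $g$ has rank at least $d$ at $x$, and $h$ has rank at least $d$ at $y$. We shall show that every small change in the times of $g$ can be compensated exactly by a change in those of $h$.

Let $b$ denote the times of $g$. Let $a$ denote $d$ of the times of $h$ which give independent columns at $y$. Their present values are $b_0$ and $a_0$. Put $\Phi(a,b,x')=h_a(g_b(x'))$, and choose a linear map $\pi:E_k\to E_d$ for which $\pi\,\partial_a\Phi$ is invertible at $(a_0,b_0,x)$. The implicit function theorem gives a function $a(b)$ near $b_0$, with $a(b_0)=a_0$, such that

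$$u(b)=\Phi(a(b),b,x)-z$$

satisfies $\pi u(b)=0$. Its derivative is $u'(b)=S(a(b),b,x)$, where

$$S=\partial_b\Phi-\partial_a\Phi\,(\pi\,\partial_a\Phi)^{-1}\pi\,\partial_b\Phi .$$

The matrix $S$ is of class $C^1$ near $(a_0,b_0,x)$, and it vanishes wherever $(\partial_a\Phi,\partial_b\Phi)$ has rank $d$.

We claim that $|u'(b)|\le C|u(b)|$ near $b_0$. If $u(b)=0$, this follows from (∗). Otherwise put $\delta=|u(b)|$. The maps $\Phi(a(b),b,\cdot)$ are uniformly bi-Lipschitz near $x$, and they send the Euclidean ball of radius $\delta$ about $x$ into that of radius $C\delta$ about $z$. In each of these balls, all points outside a set of measure $o(\delta^k)$ are density points of $H$. So if $b$ is close enough to $b_0$, the first ball contains a density point $x'$ whose image is also a density point. By (∗), $S(a(b),b,x')=0$. Therefore $|S(a(b),b,x)|\le C\delta$, as claimed.

Since $u(b_0)=0$, Gronwall's inequality gives $u=0$ near $b_0$. For all such $b$, the word $g_b^+$ followed by $h_{a(b)}$ takes $x$ to $z$. By (∗) it has rank at most $d$ at $x$, and hence so does $g_b^+$. Lemma 2 gives $y\in Z$, although $y\in F$. ∎

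Now suppose that $\mu(Z)=0$. Using Euclidean distance, put

$$f_A(x)=\min\{1,\ \max(\operatorname{dist}(x,A),\operatorname{dist}(x,A^c))\}.$$

We claim that

$$\lim_{\delta\to0}\ \sup_{A\in\mathfrak M(V)}\mu\{f_A<\delta\}=0.\tag{3.4}$$

If not, there are sets $A_j$ and numbers $\delta_j\to0$ with $\mu\{f_{A_j}<\delta_j\}\ge c$. Along a subsequence, the $1$-Lipschitz functions $f_{A_j}$ converge locally uniformly to some $f$. Fatou's lemma gives $\mu\{f=0\}\ge c$.

Apply Lemma 3 to $\{f=0\}\setminus Z$. By the implicit function theorem there are neighborhoods $U$ of $x$ and $U'$ of $g(x)$ such that $y\to y'$ for all $y\in U$ and $y'\in U'$. For large $j$, the set $U$ meets $A_j$ and $U'$ meets $A_j^c$. This is impossible, and (3.4) follows.

Take a cube of nearly full $\mu$-measure and divide it into subcubes of diameter less than $\delta$. Each $A$ contains the union of the subcubes lying in it. It is contained in the union of the subcubes meeting it, together with the exterior of the cube. Only finitely many such unions occur, and by (3.4) the difference of their measures can be made uniformly small. The strong law of large numbers gives $D_n\to0$, as in Lemma 1 of [3].

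Suppose instead that $\mu(Z)>0$. By (3.2) there are $\epsilon>0$ and a bounded Borel set $F$, with $\mu(F)>0$, on which $L(B(x,\epsilon))=0$. By (3.1) we may shrink $F$ so that forward paths between its points have duration less than $\epsilon$. Almost surely the observations in $F$ then form an antichain, and Lemma 1 gives $\liminf D_n\ge\mu(F)/2$. This proves Theorem 1.

## 4. Proof of Theorem 2

In this section integral curves need not be unique.

**LEMMA 4.** *Let $V$ be descending and let $q>2$. If $L(B(x,\epsilon))=O(\epsilon^q)$ as $\epsilon\to0$ for almost every $x$, then $\liminf n^{1/q}D_n>0$ almost surely. If $O$ can be replaced by $o$, then $n^{1/q}D_n\to\infty$ almost surely.*

**PROOF.** Choose a bounded Borel set $F$ with $\mu(F)>0$ on which the density of $\mu$ is bounded and the assumed estimate is uniform. In the second case this uses Egorov's theorem. For each small $\delta$, some slab $T=F\cap\{a\le\tau<a+\delta\}$ has $\mu(T)\ge c\delta$. By (3.1), for $x\in T$,

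$$\mu\{y\in T:x\to y\}\le C\,L(B(x,C\delta)).$$

Take $\delta=\lambda n^{-1/q}$. For large $n$ the right side is at most $1/2n$. In the first case this holds if $\lambda$ is small, and in the second case it holds for every fixed $\lambda$.

The observations in $T$ from which no other observation in $T$ can be reached form an antichain. Its expected size is at least $n\mu(T)/2$. Thus $ED_n\ge c\lambda n^{-1/q}/4$, and Lemma 1 completes the proof. ∎

Theorem 2 now follows from the next lemma, since $Q\ge k\ge3$.

**LEMMA 5.** *For $r$ fields of smoothness $s$ we have $L(B(x,\epsilon))=O(\epsilon^Q)$ at every $x$. If $s$ is an integer and $s+1<w_k$, then $L(B(x,\epsilon))=o(\epsilon^Q)$ at almost every $x$.*

**PROOF.** Put $\sigma=\min(s+1,w_k)$. If $\sigma=1$, then $Q=k$ and the assertion is clear. Otherwise let $\ell$ be the largest integer less than $\sigma$, and let $d$ be the number of $w_i$ which are at most $\ell$. Then $d<k$ and

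$$Q=w_1+\dots+w_d+(k-d)\sigma.\tag{4.1}$$

Choose Taylor polynomials $P_i$ with $V_i(y)-P_i(y)=O(|y-x|^{\sigma-1})$. A path from $x$ of duration less than $\epsilon$ solves $\dot y=\sum u_i(t)V_i(y)$, with piecewise constant controls $|u_i|\le1$. Keep the controls and replace $V_i$ by $P_i$. Since the $P_i$ are locally Lipschitz, Gronwall's inequality shows that the end point moves by $O(\epsilon^\sigma)$.

Repeated integration expresses the new end point as

$$x+\sum_{1\le|I|\le\ell}S_I\,v_I+O(\epsilon^{\ell+1}),\qquad S_{i_1\cdots i_j}=\int_{t_1<\dots<t_j}u_{i_1}(t_1)\cdots u_{i_j}(t_j)\,dt,$$

where the vectors $v_I$ do not depend on the path. By Chen's theorem [4], which for these controls is the Baker–Campbell–Hausdorff formula, the logarithm of the noncommutative series with coefficients $S_I$ is a Lie series. Its coordinates $\xi_1,\dots,\xi_d$ of degree at most $\ell$ satisfy $|\xi_i|\le C\epsilon^{w_i}$. The $S_I$ with $|I|\le\ell$ are fixed polynomials in these coordinates.

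Hence $B(x,\epsilon)$ lies within distance $C\epsilon^\sigma$ of the image of the box $\{|\xi_i|\le C\epsilon^{w_i}\}$ under a fixed polynomial map. Cover the box by $C\prod_{i\le d}\epsilon^{w_i-\sigma}$ cubes of side $\epsilon^\sigma$. Each cube accounts for a volume of at most $C\epsilon^{k\sigma}$ in $E_k$. By (4.1) this proves the first assertion.

For the second, we have $\sigma=s+1$. At almost every $x$, Rademacher's theorem gives polynomials with $V_i(y)-P_i(y)=o(|y-x|^s)$. Repeat the argument with $\ell=\sigma$. We still have $d<k$ and (4.1), and the errors are now $o(\epsilon^\sigma)$. For any fixed $0<\eta<1$, cubes of side $\eta\epsilon^\sigma$ give the bound $C\eta^{k-d}\epsilon^Q$ for small $\epsilon$, with $C$ independent of $\eta$. ∎

## 5. Proof of Theorem 3

The upper bounds in Theorems 3 and 4 rest on the same property. Say that a system with unique integral curves *scales with exponent $q$* if for each compact $K$ there are constants $c,C$ and a finite list of forward words as follows. For every $x\in K$ and every sufficiently small $\epsilon$, uniformly in $x$, there is a diffeomorphism $\Theta$ of a fixed Euclidean ball about $0$ onto a neighborhood of $x$, with $\Theta(0)=x$, such that:

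i) The Jacobian of $\Theta$ lies between $c\epsilon^q$ and $C\epsilon^q$ in absolute value.

ii) The pullbacks $Y_i$ of the fields $\epsilon V_i$ are bounded by $C$.

iii) For some word $g$ of the list, formed with the fields $Y_i$, every point within distance $c$ of $g(0)$ can be reached from every point within distance $c$ of $0$ by a forward $Y$-path of duration less than $C$.

The next lemma takes the place of Blum's count of boundary squares.

**LEMMA 6.** *Suppose that $V$ and $-V$ scale with exponent $q$, and that their flows for time $t$ change Lebesgue measure by a factor $1+O(t)$, locally uniformly. Then for compact $K$ and small $\epsilon$,*

$$c\epsilon^q\le L(B(x,\epsilon))\le C\epsilon^q\qquad(x\in K),\tag{5.1}$$

$$L\{x\in K:\ B(x,\epsilon)\text{ meets both }A\text{ and }A^c\}\le C\epsilon\qquad(A\in\mathfrak M(V)).\tag{5.2}$$

**PROOF.** By (ii) there is $c'>0$ such that $B(x,c'\epsilon)$ lies in the image under $\Theta$ of the $c$-ball about $0$. By (iii), $B(x,C\epsilon)$ contains the image of the $c$-ball about $g(0)$. With (i), this gives (5.1).

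Let $g^\epsilon$ be the word $g$ formed with the fields $\epsilon V_i$. If $x\in K\setminus A$ and $B(x,c'\epsilon)$ meets $A$, then (iii) gives $g^\epsilon(x)\in A$ for some word of the list. Fix a Lipschitz function $\chi\ge0$ of compact support which equals $1$ on $K$. For each word of the list, $1_A\circ g^\epsilon\ge1_A$. Moreover $g^\epsilon$ moves points by $O(\epsilon)$ and changes measure by a factor $1+O(\epsilon)$. Therefore

$$L\{x\in K\setminus A:g^\epsilon(x)\in A\}\le\int\chi\,(1_A\circ g^\epsilon-1_A)\le\int_{\operatorname{supp}\chi}(\chi1_A)\circ g^\epsilon-\int\chi1_A+C\epsilon\le C\epsilon .$$

The points of $K\cap A$ are treated in the same way, using $A^c$ and $-V$. ∎

**LEMMA 7.** *Let a descending system satisfy (5.1) and (5.2) for every compact $K$, with $q>2$. Then $D_n\to0$ almost surely for every $\mu\ll L$. For a bounded density of compact support, $D_n=O(n^{-1/q})$ almost surely.*

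**PROOF.** We use chaining with brackets. Fix a compact $K$ and put $\epsilon_j=2^{-j}$ for $j_0\le j\le J$, where $j_0$ is a large constant. Let $N_j$ be a maximal subset of $K$ whose points are at mutual $\rho$-distance at least $\epsilon_j$. It is finite by (5.1).

Assign each point of $K$, in a Borel way, to a point of $N_J$ at distance less than $\epsilon_J$. Assign each point of $N_{j+1}$ to a point of $N_j$ at distance less than $\epsilon_j$. This gives nested partitions of $K$, in which the cell of $p\in N_j$ lies in $B(p,2\epsilon_j)$. By (5.1), a cell of level $j$ has measure at most $C\epsilon_j^q$ and contains at most $C$ cells of the next level.

Given $A$, label each nonempty cell as inside $A$, outside $A$, or mixed. If the cell of $p$ is mixed, every point of $B(p,\epsilon_j/2)$ is within $\rho$-distance $3\epsilon_j$ of both $A$ and $A^c$. These balls are disjoint. Applying (5.2) on a neighborhood of $K$, we find that there are at most $CM_j$ mixed cells, where $M_j=\epsilon_j^{1-q}$. Their union $U_j$ has $L(U_j)\le C\epsilon_j$.

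In passing to the next level, only the subcells of mixed cells need new labels. So as $A$ varies, the number of possible labelings of all levels up to $j$ is at most

$$\exp\Bigl(C\sum_{i\le j}M_i\Bigr)\le\exp(CM_j).$$

Let $A_j$ be the union of the cells of level $j$ inside $A$. Then $A_J\subset A\subset A_J\cup U_J\cup K^c$. Taking first $K$ and then $J$ large, we obtain the first assertion from absolute continuity and the strong law.

For the second, let $K$ be the support of $\mu$. For at most $e^M$ sets of $\mu$-measure at most $v$, where $M\ge1$, Bernstein's inequality gives

$$E\max|\mu_n-\mu|\le C\bigl(\sqrt{vM/n}+M/n\bigr).$$

Apply this to the sets $A_{j_0}$, to the sets $A_j\setminus A_{j-1}\subset U_{j-1}$, and to the sets $U_J$. Since $|(\mu_n-\mu)(A\setminus A_J)|\le\mu_n(U_J)+\mu(U_J)$, we get

$$ED_n\le C\epsilon_J+C\sum_{j=j_0}^J\Bigl(\sqrt{\epsilon_j^{2-q}/n}+\epsilon_j^{1-q}/n\Bigr).$$

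With $\epsilon_J$ of order $n^{-1/q}$, the right side is $O(n^{-1/q})$. Lemma 1 gives the almost sure bound. ∎

It remains to show that a regular system scales with exponent $Q(V)$. We use the following theorem of Nagel, Stein and Wainger [10]; see also [13].

*For a regular system, $x$ in a compact set and small $\epsilon$, there are diffeomorphisms $\Theta$ of the unit ball onto neighborhoods of $x$, with $\Theta(0)=x$, which satisfy (i) with $q=Q(V)$. The pullbacks $Y_i$ of $\epsilon V_i$ are bounded in every $C^m$ norm. At each point, some $k$ of their brackets of bounded length have determinant bounded away from zero. All bounds are uniform in $x$ and $\epsilon$.*

The systems $Y$ therefore have compact closure for local $C^\infty$ convergence, and the brackets of every system in the closure span $E_k$. For such a system, take a forward word of maximal rank at $0$. We may assume that its times are positive. Its rank is $k$, since otherwise Lemma 2 would produce a leaf. By the implicit function theorem, this word satisfies (iii) with the same constants for all nearby systems. Compactness gives a finite list of words.

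The same argument applies to $-V$. Theorem 3 now follows from Lemmas 4, 6 and 7.

## 6. Proof of Theorem 4

We first construct the fields without requiring that they descend, and change coordinates at the end. Nilpotent groups are written in exponential coordinates, in which Lebesgue measure is invariant under left and right translation.

Suppose that $s+1\ge w_k$. Take the free nilpotent Lie algebra of step $w_k$ on $r$ generators, and divide it by a subspace of its top layer so that the quotient has dimension $k$. On the corresponding group the generators are left-invariant polynomial fields. They form a regular system with $Q(V)=w_1+\dots+w_k=Q$, so the hypotheses of Lemma 6 hold.

From now on let $s$ be a non-integer with $s+1<w_k$, and put $m=\lfloor s\rfloor$. Let $G$ be the free nilpotent group of step $m+1$, with left-invariant generators $T_1,\dots,T_r$ and corresponding first-layer coordinates $\xi_1,\dots,\xi_r$. Its dimension $d$ is less than $k$. Put $p=k-d$, and define $\varphi:E_1\to E_p$ by

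$$\varphi_j(u)=\sum_{l\ge0,\ l\equiv j\ (\mathrm{mod}\ p)}2^{-ls}\cos(2^lu),\qquad j=1,\dots,p.$$

These Weierstrass functions have smoothness $s$, uniformly on the line. On $G\times E_p$, with points $(\xi,z)$, set

$$V_2=T_2+\varphi(\xi_1)\cdot\partial_z,\qquad V_i=T_i\quad(i\ne2).\tag{6.1}$$

Integral curves are unique, since $\xi$ is determined first and $z$ then follows by integration. The flows preserve Lebesgue measure. As $\varphi$ is even, the automorphism $T_i\mapsto-T_i$ together with $z\mapsto-z$ carries $V$ to $-V$. So we need only show that $V$ scales with exponent $Q$.

For real $u$ and $0<\epsilon\le1$, let $P$ be the Taylor polynomial of degree $m$ of $\varphi(u+\cdot)$ at $0$, and put

$$\psi(v)=\epsilon^{-s}\bigl(\varphi(u+\epsilon v)-P(\epsilon v)\bigr).\tag{6.2}$$

These functions satisfy $|\psi(v)|\le C|v|^s$ and are equicontinuous on bounded sets.

**LEMMA 8.** *There are $c>0$ and $0<v_1<\dots<v_N$ such that*

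$$\max_j|a\cdot\psi(v_j)-R(v_j)|\ge c$$

*for every function (6.2), every unit vector $a\in E_p$, and every polynomial $R$ of degree at most $m$.*

**PROOF.** The nodes can be translated by changing $u$ and $R$, so we need not require them to be positive. If no finite set of rational nodes serves, there are sequences $\psi_\nu,a_\nu,R_\nu$ with $a_\nu\cdot\psi_\nu-R_\nu\to0$ at every rational point. Along a subsequence, $a_\nu\to a$ and $\psi_\nu\to\psi_\infty$ locally uniformly. The $R_\nu$ then converge as well, so $a\cdot\psi_\infty$ is a polynomial. Fix $j$ with $a_j\ne0$.

Let $\theta$ be a Schwartz function whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. It annihilates polynomials. Choose $l\ge0$ with $l\equiv j\pmod p$ and $\omega_\nu=2^l\epsilon_\nu\in[1,2^p)$. We may assume that $\omega_\nu$ converges. Only the term of index $l$ contributes to the following integral, and we find

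$$\Bigl|\int\theta(v)\,a_\nu\cdot\psi_\nu(v/\omega_\nu)\,dv\Bigr|=\tfrac12|a_{\nu,j}|\,\omega_\nu^{-s}.$$

The left side tends to zero by dominated convergence, and the right side does not. ∎

*The charts.* Fix $x=(\xi^0,z^0)$ and take $u=\xi^0_1$ in (6.2). There is a polynomial map $H:G\to E_p$ with

$$H(0)=0,\qquad T_2H=P(\xi_1),\qquad T_iH=0\quad(i\ne2).$$

To see this, realize $G$ in the tensor algebra truncated above degree $m+1$. For $j\le m$, the coefficient of the monomial $T_1^jT_2$ has $T_2$-derivative $\xi_1^j/j!$ and is annihilated by the other $T_i$. We take $H$ to be a linear combination of these coefficients.

Let $\delta_\epsilon$ be the automorphism of $G$ which multiplies each generator by $\epsilon$, and put

$$\Theta(\xi,z)=\bigl(\xi^0\,\delta_\epsilon\xi,\ \ z^0+H(\delta_\epsilon\xi)+\epsilon^{s+1}z\bigr).$$

Its Jacobian is $\epsilon^{w_1+\dots+w_d+p(s+1)}=\epsilon^Q$. The pullback of $\epsilon V$ is the system (6.1) with $\psi$ in place of $\varphi$. Thus (i) and (ii) hold on any fixed ball. We shall find a single word which satisfies (iii) for all $\psi$, and take the ball large enough to contain the paths involved.

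*The word.* It has three parts. The first part, for $j=1,\dots,N$ in turn, uses the letter $1$ for time $v_j-v_{j-1}$, where $v_0=0$, and then the letter $2$ for time zero.

To each occurrence of a letter $i$ attach the vector $\operatorname{Ad}_\eta T_i$, where $\eta\in G$ is the product of the preceding steps. Choose the second part, a forward word, to maximize the dimension of the span $\mathfrak s$ of the vectors attached to all letters other than $1$. Let $\eta_0$ be the product of the first two parts.

By maximality, $\operatorname{Ad}_{\eta_0\eta}T_i\in\mathfrak s$ for $i\ne1$ and every forward product $\eta$. This condition is polynomial in the times, so it holds for all $\eta\in G$. Hence $\mathfrak s$ contains the ideal generated by $T_2,\dots,T_r$, which is the hyperplane $\xi_1=0$.

The third part is one more letter $1$. Its attached vector lies outside that hyperplane.

Call the last time, and the times of all letters other than $1$, *free*. Keep the remaining times fixed. From the starting point $(\xi,z)$, the word ends at

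$$\Bigl(\xi\,\gamma(t),\ \ z+\sum_jt_j\,\psi(\xi_1+u_j)\Bigr).\tag{6.3}$$

Here $\gamma$ is a polynomial in the free times $t$, the sum runs over the occurrences of the letter $2$, and the $u_j$ are fixed numbers. In particular (6.3) is a polynomial in $t$, however rough $\psi$ may be.

We claim that, from the starting point $0$, its derivative in $t$ is onto at the chosen times. After right translation in $G$, the column of a letter $i$ is $(\operatorname{Ad}_\eta T_i,0)$ if $i\ne2$, and $(\operatorname{Ad}_\eta T_2,\psi(\eta_1))$ if $i=2$. Suppose that a covector $(\lambda,a)$ annihilates all the free columns. The first part of the word gives

$$\lambda\bigl(\operatorname{Ad}_{\exp(v_jT_1)}T_2\bigr)+a\cdot\psi(v_j)=0,\qquad j=1,\dots,N.$$

The first term is a polynomial in $v_j$ of degree at most $m$, so $a=0$ by Lemma 8. The vectors attached to the free letters span the Lie algebra, so $\lambda=0$. This proves the claim.

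The derivative depends on $\psi$ only through the finitely many values $\psi(u_j)$. These range over a bounded set, and the inequality of Lemma 8 persists on its closure. By compactness we may increase the free times slightly, making them all positive, while the derivative stays uniformly onto.

By equicontinuity of the functions $\psi$, a small change of the starting point changes the coefficients of (6.3) by a uniformly small amount. The implicit function theorem now gives (iii), with constants independent of $\psi$. So the hypotheses of Lemma 6 hold with $q=Q$ in this case too.

*The change of coordinates.* In both constructions, $\xi_1+\dots+\xi_r$ has derivative $1$ along every $V_i$. Use it as the first of a system of linear coordinates $(h,y)$, with $y\in E_{k-1}$. Then $V_i=\partial_h+b_i\cdot\partial_y$, where the $b_i$ have at most polynomial growth. Substitute

$$h=h(t,y)=\kappa\,e^{-|y|^2}\arctan t .$$

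This identifies $E_k$, with coordinates $(t,y)$, smoothly with an open subset of the original space. The fields become

$$\dot y=b_i,\qquad \dot t=\frac{1-b_i\cdot\partial_yh}{\partial_th}.$$

For small $\kappa>0$ we have $\dot t>0$ and $|\dot y|\le C\kappa\,\dot t$ everywhere. Rotate the positive $t$-axis onto the direction $-(1,\dots,1)$. If $\kappa$ is small enough, the resulting system is strictly descending on all of $E_k$, and it still has smoothness $s$.

The charts $\Theta$ have images of diameter $O(\epsilon)$. The hypotheses of Lemma 6 are therefore preserved by restriction to an open set and by a smooth change of coordinates. Lemmas 6 and 7 complete the proof of Theorem 4.

Two questions are left open. The first is the rate for a given smooth system when the dimensions $d_j$ vary from point to point. The second concerns a single field of smoothness $s<1$. Its integral curves may branch, so the obstruction in Theorem 1 need not be present, and we do not know what rate, if any, one such direction can achieve.

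## REFERENCES

[1] C. Bellettini and E. Le Donne, "Sets with constant normal in Carnot groups: properties and examples," Comment. Math. Helv., Vol. 96 (2021), pp. 149–198.

[2] P. Billingsley and F. Topsøe, "Uniformity in weak convergence," Z. Wahrsch. Verw. Gebiete, Vol. 7 (1967), pp. 1–16.

[3] J. R. Blum, "On the convergence of empiric distribution functions," Ann. Math. Stat., Vol. 26 (1955), pp. 527–529.

[4] K.-T. Chen, "Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula," Ann. of Math., Vol. 65 (1957), pp. 163–178.

[5] J. DeHardt, "Generalizations of the Glivenko–Cantelli theorem," Ann. Math. Stat., Vol. 42 (1971), pp. 2050–2055.

[6] R. M. Dudley, "Empirical and Poisson processes on classes of sets or functions too large for central limit theorems," Z. Wahrsch. Verw. Gebiete, Vol. 61 (1982), pp. 355–368.

[7] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," SIAM J. Control, Vol. 12 (1974), pp. 43–52.

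[8] C. McDiarmid, "On the method of bounded differences," Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[9] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," J. Math. Soc. Japan, Vol. 18 (1966), pp. 398–404.

[10] A. Nagel, E. M. Stein and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," Acta Math., Vol. 155 (1985), pp. 103–147.

[11] S. N. Simić, "A lower bound on the subriemannian distance for Hölder distributions," Proc. Amer. Math. Soc., Vol. 138 (2010), pp. 3293–3299.

[12] J. M. Steele, "Empirical discrepancies and subadditive processes," Ann. Probab., Vol. 6 (1978), pp. 118–127.

[13] B. Stovall and B. Street, "Coordinates adapted to vector fields: canonical coordinates," Geom. Funct. Anal., Vol. 28 (2018), pp. 1780–1862.

[14] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," Trans. Amer. Math. Soc., Vol. 180 (1973), pp. 171–188.

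[15] F. T. Wright, "The empirical discrepancy over lower layers and a related law of large numbers," Ann. Probab., Vol. 9 (1981), pp. 323–329.
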